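# Buffered Dual Pricing: A Slack-Adaptive Optimal Algorithm for Jointly-DP Convex Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the allocation of $m$ resources, each in supply $n\gamma$, among $n$ agents under $(\varepsilon,\delta)$-joint differential privacy (JDP). Let $\Gamma=\ln(4/\delta)/\varepsilon^2$. When agents may be left unserved, we give an algorithm whose output is always feasible and which competes with all allocations at once. Against any allocation that leaves slack $\rho_j$ on resource $j$, it loses $O(\Gamma\sum_j1/\rho_j)$ in expected utility, provided every slack exceeds a threshold of order $\varepsilon^{-1}\ln(1/\delta)\ln\ln(mn/\delta)$. The hidden constant is universal, and the algorithm is not told the slacks. We prove a matching lower bound, which also covers unequal slacks. It follows that the minimax optimality gap at constraint violation $v$ is $\Theta\big(m\Gamma/\max\{v,\sqrt{\gamma m\Gamma}\}\big)$ over a wide range of parameters, with no logarithmic loss. If only $k$ resources are scarce, the leading term of our bound depends on $k$ instead of $m$. With compulsory requests, and for $m$ above a polylogarithmic threshold, we remove the factors of $\ln m$ and the dependence on the optimal shadow prices from the main theorem of Chen and Chua (NeurIPS 2024), under their assumptions.

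## 1 Introduction

In a convex resource allocation problem, agent $i$ privately holds a convex set $\mathcal X_i$, a concave utility $u_i:\mathcal X_i\to[0,1]$ and a convex consumption function $a_i:\mathcal X_i\to[0,1]^m$. The planner solves

$$
\max_{x\in\mathcal X_1\times\dots\times\mathcal X_n}\ \mathsf F(x):=\sum_{i}u_i(x_i)\qquad\text{s.t.}\qquad a(x):=\sum_i a_i(x_i)\le n\gamma\mathbf 1, \tag{1}
$$

where $\gamma\in(0,1)$. General bounds $\bar u$ on utility and $\boldsymbol b$ on consumption reduce to this form by rescaling. The coupling constraint lets agents learn about one another from what they receive. JDP [KPRU14] limits what all other agents together can learn about any one agent.

The closest result is Theorem 3.10 of Chen and Chua [CC24]. Under strong duality, their Noisy Dual Mirror Descent has expected optimality gap and expected maximum violation

$$
O\Big(\frac{\sqrt{m\Gamma\ln m}}{\gamma}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{m\Gamma}\,\ln^{3/2}m}{\gamma\|p^*\|_1}\Big). \tag{2}
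$$

Here $p^*$ is the optimal shadow price, which satisfies $\gamma\|p^*\|_1\le1$, and $\sqrt m$ is their factor $\|\boldsymbol b\|_2$. Their lower bound $m/(4\varepsilon)$ requires $\varepsilon\ge1$ and uses utilities as large as $m$, so it reads $1/(4\varepsilon)$ in our units. They leave smaller $\varepsilon$ open. These results raise three questions.

1. Should a resource that is far from exhausted cost as much privacy as a scarce one?
2. Can violations be bounded with certainty, or eliminated?
3. What is the optimal trade-off between gap and violation?

**Our contributions** We introduce Buffered Dual Pricing, an always-feasible JDP algorithm that pays $O(\Gamma/\rho_j)$ for a resource with slack $\rho_j$ (Theorem 3.3). This gives instance-dependent bounds for any prescribed violations (Corollary 3.4). For example, at violation $\sqrt{m\Gamma}$ the gap is $O(\sqrt{m\Gamma})$, smaller than in (2) by a factor $\sqrt{\ln m}/\gamma$. A reduction extends the algorithm to compulsory requests (Theorem 3.5). Finally, we show that the cost $\Gamma\sum_j1/\rho_j$ is necessary, including for small $\varepsilon$ (Theorem 4.2), and deduce the sharp trade-off (Corollary 4.3).

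**How we measure performance** A gap bound is informative only together with a violation bound. We therefore fix the permitted violation and ask for the smallest gap. Apart from Theorem 3.5, our upper bounds respect the permitted violation on every run. Our lower bounds apply even to algorithms that respect it only in expectation.

Table 1: Guarantees in the units of (1).

| | compulsory requests | gap upper bound | violation per resource | gap lower bound |
|---|---|---|---|---|
| [HZ18], linear packing | no | $\widetilde O(\sqrt{m\Gamma}/\gamma)$ | $0$ w.h.p. | $\Omega(\sqrt{m\Gamma})$ at constant $\gamma$ |
| [CC24] | yes | $O(\sqrt{m\Gamma\ln m}/\gamma)$ | see (2) | $\Omega(1/\varepsilon)$ if feasible, $\varepsilon\ge1$ |
| Theorem 3.5 | yes | $O(\sqrt{m\Gamma}/\gamma)$ | $O(\sqrt{m\Gamma})$, expected maximum | – |
| Corollary 3.4(a), Theorem 4.2 | no | $O(\Gamma\sum_j1/v_j)$ | $v_j$, always | $\Omega(\Gamma\sum_j1/v_j)$ |
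| Theorems 3.3 and 4.2, against a benchmark with slack $\rho$ | no | $O(\Gamma\sum_j1/\rho_j)$ | $0$, always | $\Omega(\Gamma\sum_j1/\rho_j)$ |

*Notes.* Our rows hold in the parameter ranges of the cited statements. The third row takes $m$ above a polylogarithmic threshold.

**Related work** Coordinating agents through private prices is due to Hsu et al. [HHR+14, HHRW16]. It was developed for packing by Huang and Zhu [HZ18, HZ19], whose second paper varies the noise scale between rounds. Yang et al. [YZMR26] study the online problem.

Our price rule is the mirror map of the $1/2$-Tsallis entropy, which removes a logarithm from bandit regret [AB09]. Our utility proof adapts the self-bounding argument of Zimmert and Seldin [ZS21], with slacks in the role of reward gaps. Bounded or corrected noise is known to remove the factor $\sqrt{\ln m}$ in query release [DK22, GKM21]. Shifted truncated noise preserves feasibility when the right-hand sides are private [MSVV21]. We need a similar effect along a whole trajectory with adaptively chosen noise scales, and obtain it from a variant of the Bessel process.

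The lower bound adapts the reduction from marginals in [HZ18]. It combines this reduction with the fingerprinting and group privacy arguments of [BUV14, SU16, BSU17], applied to many blocks at different scales.

## 2 Preliminaries

**Definition 2.1** (DP and JDP, [DR14, KPRU14]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one agent. A mechanism with one output per agent is $(\varepsilon,\delta)$-JDP if this holds for the joint output of all agents except the one whose data differ.

**Lemma 2.2** (Billboard Lemma, [HHR+14]). If each agent's output is a function of her own data and a common $(\varepsilon,\delta)$-DP signal, then the mechanism is $(\varepsilon,\delta)$-JDP.

**Primal and dual problems** We assume that (1) has an optimizer $x^*$. We also assume that for each $p\ge0$, agent $i$ has a *best response* maximizing $u_i(x_i)-\langle p,a_i(x_i)\rangle$, selected measurably using only $p$ and her own data. The dual function is $\mathsf D(p)=\max_x\{\mathsf F(x)+\langle p,n\gamma\mathbf 1-a(x)\rangle\}$. The *gap* of an algorithm $\mathcal A$ is $\mathsf F(x^*)-\mathbb E\,\mathsf F(x^{\mathcal A})$. Its *violation* is $v^{\mathcal A}=(a(x^{\mathcal A})-n\gamma\mathbf 1)^+$.

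The following assumption is in force everywhere except Section 3.2.

**Assumption 2.3** (No compulsory requests). For every agent, $0\in\mathcal X_i$, $u_i(0)=0$ and $a_i(0)=0$.

Throughout, $\delta\in(0,1)$, $L=\ln(4/\delta)$, $0<\varepsilon\le L$ and $\Gamma=L/\varepsilon^2$. We set

$$
\beta=\frac{\delta^2}{30mn^2},\quad \ell=\ln\frac1\beta,\quad U=\frac{\varepsilon}{40L},\quad \Lambda_0=\frac2U\ln(2\ell+4),\quad \Lambda=2\Lambda_0+\frac{12}U .
$$

Thus $\Lambda=O\big((L/\varepsilon)\ln\ln(30mn/\delta)\big)$.

## 3 The algorithm and analysis

The algorithm takes any public supply vector $B\in[\Lambda,2n]^m$. It splits the unused supply of each resource into a *public slack* $r$ and a *hidden buffer* $Y$. The price is proportional to $1/r^2$ and the noise variance is proportional to $r^2$. An agent's direct effect on the public signal is then bounded by her payment, which is at most $1$ because she can decline service.

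The buffer absorbs the noise. To keep it from becoming very negative, we give it a repelling drift. Define

$$
I_q(y)=\int_0^U\lambda^qe^{-\lambda y}\,d\lambda,\qquad q=0,1,2,\dots
$$

The drift is proportional to $I_0(Y)$. This function behaves like the Bessel drift $1/Y$ for large $Y$ and grows exponentially as $Y\to-\infty$. Operations on vectors below are coordinatewise.

**Algorithm 1** Buffered Dual Pricing, $\mathcal A$

*Parameters:* a step $h\le1/2$ (fixed in Appendix A.1), $T=\lceil\ell/h\rceil$, weights $\omega_t=(1-h)^{T-1-t}$, $c=5000\Gamma$, $r_{\min}=c\beta/(2n)$ and $B'=B-\Lambda_0\mathbf 1$.

1. Set $S_0=B'$ and $r_0=Y_0=B'/2$.
2. For $t=0,\dots,T-1$:
   - Post the prices $p_t=c\,\omega_t^{-1/2}/r_t^2$. Let $x^{(t)}$ be the best responses and $g_t=B'-a(x^{(t)})$.
   - Draw a standard Gaussian vector $Z_t\in\mathbb R^m$ and set
   $$S_{t+1}=(1-h)S_t+hg_t,\qquad Y_{t+1}=(1-h)Y_t+4h\,r_t^2I_0(Y_t)+\sqrt h\,r_tZ_t .$$
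   - Publish $r_{t+1}=S_{t+1}-Y_{t+1}$.
   - (Price test.) If $\min_j r_{t+1,j}<r_{\min}$, output $0$ and stop.
   - (Buffer test.) If $\min_jY_{t+1,j}<-\Lambda_0$, output $0$ and stop.
3. Output $x^{\mathcal A}=\sum_{t<T}h\omega_tx^{(t)}$.

The number of rounds is polynomial in $m$, $n$ and $1/\delta$.

**Theorem 3.1** (JDP guarantee). Algorithm 1 is $(\varepsilon,\delta)$-JDP.

The difficulty is that the drift depends on the hidden buffer, and hence on each agent's past consumption. The proof uses a Lyapunov function to show that this indirect leakage is of the same order as the direct leakage.

### 3.1 Performance upper bounds

**Theorem 3.2** (Feasibility guarantee). On every run, $x_i^{\mathcal A}\in\mathcal X_i$ for all $i$ and $a(x^{\mathcal A})\le B$.

**Theorem 3.3** (Utility guarantee; main theorem). There is a universal constant $C$ with the following property. For every dataset and every $x\in\prod_i\mathcal X_i$ whose slack $\rho=B-a(x)$ satisfies $\rho\ge\Lambda\mathbf 1$,

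$$
\mathsf F(x)-\mathbb E\,\mathsf F(x^{\mathcal A})\ \le\ C\,\frac{\ln(4/\delta)}{\varepsilon^2}\sum_{j=1}^m\frac1{\rho_j}.
$$

To compare with $x^*$, let $\rho^*=n\gamma\mathbf 1-a(x^*)$ and $w\in[0,n\gamma]$. By convexity, the allocation $(1-w/(n\gamma))x^*$ loses at most $w/\gamma$ in utility. It leaves at least $\max\{w,\rho_j^*\}$ of the supply $n\gamma$ of resource $j$ unused. Taking it as the benchmark gives the following.

**Corollary 3.4** (Prescribed violations). Let $v\in[0,n]^m$ and run Algorithm 1 with $B=n\gamma\mathbf 1+v$. (Output $0$ if some $B_j<\Lambda$.) Then $v^{\mathcal A}\le v$ always. For every $w\in[0,n\gamma]$ that makes all the denominators below at least $\Lambda$, the gap is at most

$$
\frac w\gamma+C\Gamma\sum_{j}\frac1{v_j+\max\{w,\rho_j^*\}}. \tag{3}
$$

In particular:

(a) If $v\ge\Lambda\mathbf 1$, the gap is at most $C\Gamma\sum_j1/v_j$.

(b) If $v=0$, then for every set $K$ of $k$ resources the gap is
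$$O\Big(\sqrt{k\Gamma/\gamma}+\Lambda/\gamma+\Gamma\sum_{j\notin K}1/\rho^*_j\Big).$$

Part (a) takes $w=0$. Part (b) takes $w=\max\{\sqrt{\gamma k\Gamma},\Lambda\}$, and is trivial if this exceeds $n\gamma$.

The algorithm does not need to know $K$. If the resources outside $K$ are at most half used by $x^*$, the last term in (b) is $O(m\Gamma/(n\gamma))$. In a large market they are therefore almost free.

### 3.2 Compulsory requests under strong duality

We now allow $0\notin\mathcal X_i$, under the conditions used in [CC24, Theorem 3.10].

**Theorem 3.5** (Guarantees with compulsory requests). There is an $(\varepsilon,\delta)$-JDP algorithm, which always outputs $x_i^{\mathcal A}\in\mathcal X_i$, with the following property. Suppose some $p^*\ge0$ satisfies $\mathsf D(p^*)=\mathsf F(x^*)$ and $\max_{x_i}\{u_i(x_i)-\langle p^*,a_i(x_i)\rangle\}\ge0$ for all $i$. Then

$$
\mathsf F(x^*)-\mathbb E\,\mathsf F(x^{\mathcal A})=O\big(\sqrt{m\Gamma}/\gamma\big),\qquad \mathbb E\|v^{\mathcal A}\|_\infty=O\big(\sqrt{m\Gamma}+\Lambda\big).
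$$

The term $\Lambda$ is absorbed once $m\ge L\ln^2\ell$. In that range both bounds in (2) improve, and the violation bound no longer diverges as $p^*\to0$.

## 4 The lower bound

We need a distributional form of the lower bound of Steinke and Ullman [SU16] for marginals. Its proof is included to make the parameter range explicit.

**Lemma 4.1** (Hard marginals). Let $A=2\cdot10^{12}$, $R\ge L/\varepsilon$ and $s=\lceil AR^2/\Gamma\rceil$. There are an integer $N\in[3200R,3202R]$ and a distribution of $N$ rows in $\{0,1\}^s$, with average denoted $\bar z$, such that the following holds. If $\delta\le N^{-2}$, every $(\varepsilon,\delta)$-DP estimator $\hat\mu\in[0,1]^s$ has $\mathbb E\|\hat\mu-\bar z\|_1\ge s/12$.

A block of $s$ resources can be arranged so that any good allocation reveals $s$ marginals. Each block then forces a loss of order $R$, which is $\Gamma/R$ per resource.

**Theorem 4.2** (Lower bound for a slack profile). Let $\delta\le n^{-2}$. Let $\rho\in\mathbb R^m$ satisfy $L/\varepsilon\le\rho_j\le n\gamma/4000$ for all $j$ and $\Gamma\sum_j\rho_j^{-2}\le A/(3\gamma)$. Let $\mathcal A$ be any $(\varepsilon,\delta)$-JDP algorithm with $\mathbb E\,v^{\mathcal A}\le\rho$ on every dataset. Then there are a linear instance satisfying Assumption 2.3 and an allocation $x$ with $a(x)\le n\gamma\mathbf 1-\rho$ such that

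$$
\mathsf F(x)-\mathbb E\,\mathsf F(x^{\mathcal A})\ \ge\ \frac{\Gamma}{4A}\sum_j\frac1{\rho_j}-2\max_j\rho_j .
$$

This matches Theorem 3.3 up to a universal constant whenever both theorems apply and $\max_j\rho_j\le\frac{\Gamma}{16A}\sum_j1/\rho_j$. Since $x$ is feasible, it also matches Corollary 3.4(a) with $v=\rho$.

Let $\mathcal R(v)$ be the minimax gap among $(\varepsilon,\delta)$-JDP algorithms whose violation is at most the scalar $v$ on each resource.

**Corollary 4.3** (Sharp trade-off). There is a universal $c_0>0$ with the following property. Let $\bar v=\max\{v,\sqrt{\gamma m\Gamma}\}$. If $\delta\le n^{-2}$, $\gamma\le1/48$, $0\le v\le c_0\sqrt{m\Gamma}$ and $\Lambda/c_0\le\bar v\le c_0n\gamma$, then

$$
\mathcal R(v)=\Theta\Big(\frac{m\ln(1/\delta)}{\varepsilon^2\,\bar v}\Big).
$$

This holds whether the violation bound is required on every run or only in expectation.

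## 5 Discussion and conclusion

**Limitations** We have not shown that the threshold $\Lambda$ is optimal, and Theorem 3.3 does not cover benchmarks with smaller slack. We do not determine $\mathcal R(v)$ outside the range of Corollary 4.3, nor the optimal dependence on $\gamma$ with compulsory requests. Our optimality statements concern the worst instance with a given slack profile, rather than each individual instance. The constants and the number of rounds are large, and we report no experiments.

Within these limits, the cost of joint privacy is additive over resources, and a resource with slack $\rho$ costs $\Theta(\ln(1/\delta)/(\varepsilon^2\rho))$. One algorithm attains this rate without knowing the slacks and without ever exceeding the supply.

## A Proofs for Section 3

### A.1 Auxiliary lemmas

**Lemma A.1.** The functions $I_q$ are positive, $I_q'=-I_{q+1}$, and for all real $y$:

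1. $I_{q+1}\le UI_q$ and $I_1^2\le I_0I_2$.
2. $I_{q+1}\le(q+1)I_0I_q$.
3. $yI_q\le qI_{q-1}$ for $q\ge1$, and $yI_1\le U$.
4. $I_1\ge\frac12I_0\min\{I_0,U\}$.
5. $|I_0(y+H)-I_0(y)|\le2|H|I_1(y)$ whenever $|H|\le1$.

*Proof.* Part 1 follows from $\lambda\le U$ and Cauchy–Schwarz.

For part 2, restrict the double integral defining $I_0I_q$ to $\sigma=\lambda+\lambda'\le U$. This gives $I_0I_q\ge\int_0^Ue^{-\sigma y}\sigma^{q+1}/(q+1)\,d\sigma$.

For part 3, integration by parts gives $yI_q=qI_{q-1}-U^qe^{-Uy}$. If $y\ge0$, then $yI_1\le I_0\le U$. If $y<0$, then $yI_1<0$.

For part 4, if $y\ge0$ the weight $e^{-\lambda y}$ is at most $1$ and has total mass $I_0$, so its first moment is at least $I_0^2/2$. If $y<0$ the weight is increasing, so $I_1\ge UI_0/2$.

Part 5 holds because $I_1(y')\le e^UI_1(y)\le2I_1(y)$ for $|y'-y|\le1$. ∎

**Lemma A.2** (Discrete Itô formula). Let $\tau\le T$ be a stopping time. For $t<\tau$, let $\xi_{t+1}=\xi_t+h\mu_t+\sqrt h\,\Sigma_tZ_t$, where $\mu_t,\Sigma_t$ are determined by $Z_0,\dots,Z_{t-1}$ and have norm at most $\kappa$. Let $f$ have its first three derivatives bounded by $\kappa$ on a convex set containing the path. Put

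$$\mathcal L_tf=\langle\nabla f(\xi_t),\mu_t\rangle+\tfrac12\operatorname{tr}\big(\Sigma_t^\top\nabla^2f(\xi_t)\Sigma_t\big),\qquad \phi_t=\Sigma_t^\top\nabla f(\xi_t).$$

Then

$$
f(\xi_\tau)=f(\xi_0)+\sum_{t<\tau}h\,\mathcal L_tf+M+\mathcal E,\qquad M=\sum_{t<\tau}\sqrt h\,\langle\phi_t,Z_t\rangle,
$$

where $\mathbb E|\mathcal E|\le\operatorname{poly}(\kappa,m,\ell)\sqrt h$. Moreover, for any bounded predictable $\phi_t$, such a sum $M$ has mean zero. With $V=\sum_{t<\tau}h\|\phi_t\|^2$, it satisfies

$$
\Pr[M>\theta V/2+\lambda/\theta]\le e^{-\lambda}\qquad(\theta,\lambda>0). \tag{4}
$$

*Proof.* Apply Taylor's theorem to one step, and let $G_t=\Sigma_t^\top\nabla^2f(\xi_t)\Sigma_t$. The step contributes to $\mathcal E$ the term $\frac h2(Z_t^\top G_tZ_t-\operatorname{tr}G_t)$, plus a term bounded by $\operatorname{poly}(\kappa)h^{3/2}(1+\|Z_t\|^3)$.

The first terms are martingale differences, so their sum has second moment at most $\operatorname{poly}(\kappa,m)Th^2$. The second terms have total expected absolute value at most $\operatorname{poly}(\kappa,m)Th^{3/2}$. The bound on $\mathcal E$ follows from $Th\le\ell+1$.

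Inequality (4) is Markov's inequality for $\exp(\theta M-\theta^2V/2)$, which has mean $1$. ∎

**Setup and choice of $h$.** Let $\tau$ be the first index at which $(r_t,Y_t)$ fails a test, or $T$ if there is none. The initial state passes both tests. Indeed $c\le\Lambda^2/4\le n\Lambda/2$, so $r_{0,j}\ge\Lambda/4\ge r_{\min}$.

Since $r_t+Y_t=S_t\le B'$, for $t<\tau$ we have $r_t\in[r_{\min},2n]^m$ and $Y_t\in[-\Lambda_0,2n]^m$. The drifts of $r$ and $Y$ are

$$
g-r-4r^2I_0(Y)\qquad\text{and}\qquad -Y+4r^2I_0(Y),
$$

and their noise terms are $-\sqrt h\,rZ$ and $+\sqrt h\,rZ$.

We apply Lemma A.2 to three kinds of test function. They are built from $1/r$, $I_0(Y)$, $I_1(Y)$ and auxiliary coordinates $H\in[-1,1]^m$ and $\nu\in[0,2c]$, which have bounded drift and no noise. Inside test functions only, we modify $1/r$ on $r<r_{\min}$ and $I_0,I_1$ on $Y<-\Lambda_0$. The modifications are $C^3$ and nonincreasing on $\mathbb R$, with bounded first three derivatives. They do not affect $\mathcal L_t$ for $t<\tau$.

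As $1/\varepsilon\le\Lambda\le2n$, we can take $\kappa=\operatorname{poly}(m,n,1/\delta)$, independently of $h$ and of the data. We fix $h=1/\operatorname{poly}(m,n,1/\delta)$ so that in each application

$$
\mathbb E|\mathcal E|\le\beta U^2,\qquad\text{and hence}\qquad\Pr[|\mathcal E|>U^2]\le\beta. \tag{5}
$$

From here on, $I_q$ stands for $I_q(Y_{t,j})$, and we drop indices where they are clear. By Lemma A.1(2),

$$
\mathcal LI_0=YI_1-4r^2I_0I_1+\tfrac12r^2I_2\le YI_1-3r^2I_0I_1. \tag{6}
$$

**Lemma A.3.** The event $E=\{\min_jY_{\tau,j}<-\Lambda_0\}$ has probability at most $2m\beta$.

*Proof.* Fix $j$, take $f=I_0(Y_j)$, and let $Q=\sum_{t<\tau}hr^2I_0I_1$. Initially $f\le U$. By (6) and Lemma A.1(3), the total drift is at most $U(\ell+1)-3Q$.

The martingale has $V=\sum hr^2I_1^2\le UQ$. By (4) with $\theta=1/U$, we have $M\le Q/2+U\ell$ except with probability $\beta$. Together with (5), this gives $f(\xi_\tau)\le U(2\ell+3)$ except with probability $2\beta$.

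On the other hand, if $Y_{\tau,j}<-\Lambda_0$, then Jensen's inequality gives
$$f(\xi_\tau)\ge I_0(-\Lambda_0)\ge Ue^{U\Lambda_0/2}=U(2\ell+4).$$
A union bound over $j$ completes the proof. ∎

We will also use

$$
\sum_{t<T}h\omega_t=1-(1-h)^T\in[1-\beta,1],\qquad\sum_{t<T}h\sqrt{\omega_t}\le\frac h{1-\sqrt{1-h}}\le2. \tag{7}
$$

### A.2 Proof of Theorem 3.1

Let $\mathcal A_0$ be Algorithm 1 without the buffer test. Each agent's output under $\mathcal A_0$ is determined by her data and the transcript $(r_t)$. We first show that this transcript is DP. Let $\mathcal D,\mathcal D'$ differ in agent $i$, and let primes refer to $\mathcal D'$. All probabilities are under $\mathcal D$.

**Step 1: The likelihood ratio.** A transcript determines the prices. It therefore determines $S_t$ and $Y_t=S_t-r_t$ under either dataset. Put

$$d_t=g_t'-g_t=a_i(x_i^{(t)})-a_i'(x_i'^{(t)}),\qquad H_t=Y'_t-Y_t=S_t'-S_t .$$

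Then $H_0=0$ and $H_{t+1}=(1-h)H_t+hd_t$, so $H_t\in[-1,1]^m$.

Given the past, $r_{t+1}$ is Gaussian with covariance $\operatorname{diag}(hr_t^2)$ under both datasets. The means differ by $hr_t\Delta_t$, where

$$
\Delta_t=d_t/r_t-4r_t\big(I_0(Y_t+H_t)-I_0(Y_t)\big).
$$

Outside $E$, the transcript ends at $\tau$, and its log-likelihood ratio is

$$
\sum_{t<\tau}\sqrt h\,\langle\Delta_t,Z_t\rangle+\frac{V_\Delta}2,\qquad V_\Delta=\sum_{t<\tau}h\|\Delta_t\|^2. \tag{8}
$$

Define $e_t=d_t/r_t$ and $w_t=r_tH_tI_1(Y_t)$. Let $W_e=\sum_{t<\tau}h\|e_t\|^2$ and $W_w=\sum_{t<\tau}h\|w_t\|^2$. Lemma A.1(5) gives $\|\Delta_t\|\le\|e_t\|+8\|w_t\|$, so
$$V_\Delta\le2W_e+128W_w.$$

**Step 2: Direct leakage.** A best response is at least as good as $0$. Hence $\langle p_t,a_i(x_i^{(t)})\rangle\le u_i(x_i^{(t)})\le1$, and likewise under $\mathcal D'$. Also $d_{t,j}^2\le|d_{t,j}|$ is at most the sum of the two consumptions of resource $j$. Therefore

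$$
\|e_t\|^2=\frac{\sqrt{\omega_t}}c\sum_jp_{t,j}d_{t,j}^2\le\frac{2\sqrt{\omega_t}}c .
$$

By (7), $W_e\le4/c$.

**Step 3: Leakage through the buffer.** Take $f=\sum_jH_j^2I_1(Y_j)$, which is nonnegative and starts at $0$. Coordinate $j$ contributes to $\mathcal Lf$ the amount

$$
2HdI_1+H^2(YI_2-2I_1)+r^2H^2\big(\tfrac12I_3-4I_0I_2\big).
$$

The first term equals $2ew$. The second is nonpositive by Lemma A.1(3). By parts 2 and 1 of that lemma, the third is at most $-\frac52r^2H^2I_0I_2\le-\frac52w^2$. Thus
$$\mathcal L_tf\le\|e_t\|^2-\tfrac32\|w_t\|^2.$$

The martingale coefficients satisfy $|rH^2I_2|\le U|w|$, so $V\le U^2W_w$. Apply (4) with $\theta=U^{-2}$ and $\lambda=L$, together with (5). Except with probability $\delta/4+\beta$,

$$
0\le W_e-\tfrac32W_w+\tfrac12W_w+U^2L+U^2 .
$$

In that case $W_w\le W_e+2U^2L$, and

$$
V_\Delta\le\frac{520}c+256\,U^2L=\frac{0.264}\Gamma\le\frac{\varepsilon^2}{3L}.
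$$

**Step 4: Conclusion.** Apply (4) to the martingale in (8), with $\theta=2L/\varepsilon$ and $\lambda=L$. Note that $\theta+1\le3L/\varepsilon$. Outside an event of total probability $\delta_0=\delta/2+3m\beta$, which includes $E$, the log-likelihood ratio is at most
$$(\theta+1)V_\Delta/2+\varepsilon/2\le\varepsilon.$$
So the transcript is $(\varepsilon,\delta_0)$-DP, and $\mathcal A_0$ is $(\varepsilon,\delta_0)$-JDP by Lemma 2.2.

By Lemma A.3, the outputs of $\mathcal A$ and $\mathcal A_0$ are within total variation distance $2m\beta$ on every dataset. Since $e^\varepsilon\le4/\delta$, the algorithm $\mathcal A$ is JDP with parameters $\varepsilon$ and

$$\delta_0+(1+e^\varepsilon)2m\beta\le\delta/2+13m\beta/\delta\le\delta.\qquad∎$$

### A.3 Proof of Theorem 3.2

The zero allocation is feasible, so suppose that no test fails. By (7), $x^{\mathcal A}$ is a convex combination of $0$ and the $x^{(t)}$. Unrolling the recursion gives $S_T=B'-\sum_th\omega_ta(x^{(t)})$. The tests ensure $S_T=r_T+Y_T\ge-\Lambda_0\mathbf 1$. By convexity, $a(x^{\mathcal A})\le B'-S_T\le B$. ∎

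### A.4 Proof of Theorem 3.3

Let $P=\sum_j1/\rho_j$ and $\nu_t=c\sqrt{\omega_t}$, so that $\nu_t/r_t^2=\omega_tp_t$. Since $h\le1/2$, we have $c\beta\le\nu_0\le c$ and $0\le\nu_{t+1}-\nu_t\le h\nu_t$. Take

$$
f=\nu\sum_j\Big(\frac1{r_j}+2I_0(Y_j)\Big).
$$

As $I_0(y)\le1/y$ for $y>0$ and $B_j'\ge\rho_j/2$, we have $f(\xi_0)\le12cP$.

Direct calculation gives $\mathcal L(1/r)=-g/r^2+2/r+4I_0$. Combining this with (6) and $YI_1\le I_0$,

$$
\mathcal Lf\le\nu\sum_j\Big(-\frac g{r^2}+\frac3r+8I_0-6r^2I_0I_1\Big).
$$

We bound the last two terms using Lemma A.1(4).

- If $I_0\le U$, they sum to at most $\max_{y\ge0}(8y-3r^2y^3)\le6/r$.
- If $I_0>U$, they sum to at most $\max_{y}(8y-3Ur^2y^2)\le6/(Ur^2)$.

Hence

$$
\mathcal L_tf\le-\omega_t\langle p_t,g_t\rangle+\nu_t\sum_j\Big(\frac9{r_{t,j}}+\frac6{Ur_{t,j}^2}\Big).
$$

Since $x^{(t)}$ consists of best responses,
$$\mathsf F(x^{(t)})+\langle p_t,g_t\rangle\ge\mathsf F(x)+\langle p_t,\rho-\Lambda_0\mathbf 1\rangle.$$
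Also $\Lambda_0+6/U=\Lambda/2\le\rho_j/2$. Therefore

$$
\mathcal L_tf+\omega_t\big(\mathsf F(x)-\mathsf F(x^{(t)})\big)\le\nu_t\sum_j\Big(\frac9{r_{t,j}}-\frac{\rho_j}{2r_{t,j}^2}\Big)\le\frac{81}2\nu_tP .
$$

Let $J=f(\xi_\tau)+\sum_{t<\tau}h\omega_t(\mathsf F(x)-\mathsf F(x^{(t)}))$. Lemma A.2, (5) and (7) give $\mathbb EJ\le93cP+\beta$.

We now compare $J$ with the realized loss $\mathsf F(x)-\mathsf F(x^{\mathcal A})$, which is at most $n$. The sum in $J$ is at least $-n$, and $f\ge0$.

- If no test fails, concavity and (7) bound the loss by $J+n\beta$.
- If the price test fails, then $f(\xi_\tau)\ge c\beta/r_{\min}=2n$, so the loss is at most $J$.
- If the buffer test fails, then $E$ occurs and the loss is at most $J+2n$.

By Lemma A.3, the expected loss is at most $93cP+6mn\beta$. Finally, $6mn\beta=\delta^2/(5n)\le cP$, because $c\ge5000/L$, $P\ge1/(2n)$ and $\delta^2L\le2$. The theorem follows with $C=94\cdot5000$. ∎

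### A.5 Proof of Theorem 3.5

Let $v=\max\{\sqrt{m\Gamma},\Lambda\}$. If $v>n$, give each agent her best response to the price $0$. The gap is then nonpositive and the violation is at most $n$. So assume $v\le n$.

We allow partial service and reward it with a bonus. Replace agent $i$ by one who chooses $y_i\in[0,1]$ and $x_i\in\mathcal X_i$, with

$$\text{utility }\ \frac{y_i\,(u_i(x_i)+1/\gamma)}{1+1/\gamma}\qquad\text{and consumption }\ y_ia_i(x_i).$$

In the variables $(y_i,y_ix_i)$, the feasible set is convex, and these are perspectives of a concave and a convex function. Assumption 2.3 holds, and best responses exist with $y_i\in\{0,1\}$.

Run Algorithm 1 with $B=(n\gamma+v)\mathbf 1$. Give agent $i$ the point $x_i$ if $y_i>0$, and a fixed point of $\mathcal X_i$ otherwise. Both transformations use only the agent's own data, so JDP is preserved.

Let $G=\sum_iy_iu_i(x_i)$ and $d=\sum_i(1-y_i)$. Then $\mathsf F(x^{\mathcal A})\ge G$, and Theorem 3.2 gives $\|v^{\mathcal A}\|_\infty\le v+d$. Apply Theorem 3.3 to the benchmark $x^*$ with all $y_i=1$. This gives

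$$
\mathsf F(x^*)-\mathbb EG+\frac{\mathbb Ed}\gamma\le\Big(1+\frac1\gamma\Big)\frac{Cm\Gamma}v\le\frac{2C\sqrt{m\Gamma}}\gamma, \tag{9}
$$

which proves the gap bound.

Let $\sigma_i=\max_{x_i}\{u_i(x_i)-\langle p^*,a_i(x_i)\rangle\}\ge0$. Strong duality gives $n\gamma\|p^*\|_1+\sum_i\sigma_i=\mathsf F(x^*)\le n$. Hence $\|p^*\|_1\le1/\gamma$, as in [CC24, Lemma 3.8]. It follows that

$$
G\le\sum_iy_i\sigma_i+(n\gamma+v)\|p^*\|_1\le\mathsf F(x^*)+v/\gamma .
$$

Substituting in (9) gives $\mathbb Ed\le2C\sqrt{m\Gamma}+v$, which proves the violation bound. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $g=\lceil L/(4\varepsilon)\rceil$, $N_0=\lceil3200R/g\rceil$ and $N=gN_0$. Since $g\le5L/(4\varepsilon)\le5R/4$ and $R\ge1$, we have

$$3200\le3200R\le N\le3202R,\qquad 2560\le N_0\le12808\,R\varepsilon/L .$$

In particular, $s\ge6400N_0^2L$.

Draw $\mu$ uniformly from $[0,1]^s$. Given $\mu$, draw independent rows $z_1,\dots,z_{N_0}$ with independent Bernoulli$(\mu_j)$ entries. Repeat each row $g$ times. By group privacy, $\hat\mu$ is $(5L/4,\delta_g)$-DP as a function of $z_1,\dots,z_{N_0}$, where $\delta_g=ge^{(g-1)\varepsilon}\delta\le\sqrt2\,g\,\delta^{3/4}$. Thus $N_0\delta_g\le\sqrt{2/N}\le1/40$.

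Define the scores $T_i=\langle\hat\mu-\mu,z_i-\mu\rangle\le s$, and let $\psi_j(t)=\mathbb E[\hat\mu_j\mid\mu_j=t]$. Differentiating the Bernoulli likelihood gives

$$t(1-t)\psi_j'(t)=\mathbb E\Big[(\hat\mu_j-t)\sum_i(z_{ij}-t)\ \Big|\ \mu_j=t\Big].$$

Integrating by parts and using $\int_0^1t(2t-1)\,dt=1/6$,

$$
\sum_i\mathbb ET_i=\sum_j\int_0^1(2t-1)\psi_j(t)\,dt\ge\frac s6-\mathbb E\|\hat\mu-\mu\|_1. \tag{10}
$$

Now replace $z_i$ in the input by an independent copy, while still scoring the original row. By Hoeffding's inequality, that score exceeds $t\ge0$ with probability at most $e^{-2t^2/s}$. Privacy then gives $\Pr[T_i>t]\le e^{5L/4-2t^2/s}+\delta_g$. Integrate this over $[0,s]$, using the trivial bound $1$ below $\sqrt{5sL/8}$:

$$
\mathbb ET_i\le\sqrt{5sL/8}+\sqrt{\pi s/8}+s\delta_g\le2\sqrt{sL}+s\delta_g .
$$

Hence $\sum_i\mathbb ET_i\le s/20$. Also $\mathbb E\|\bar z-\mu\|_1\le s/(2\sqrt{N_0})\le s/40$. With (10), we obtain
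$$\mathbb E\|\hat\mu-\bar z\|_1\ge s\big(\tfrac16-\tfrac3{40}\big)\ge s/12.\qquad∎$$

### B.2 Proof of Theorem 4.2

**Step 1: Partition the resources.** Let $R_l=2^{-l}\max_j\rho_j$ for $l\ge0$. Let $m_l$ count the resources with $\rho_j\in(R_l/2,R_l]$. Every nonempty class has $R_l\ge L/\varepsilon$. From it, form $\lfloor m_l/s_l\rfloor$ disjoint blocks of size
$$s_l=\lceil AR_l^2/\Gamma\rceil\le2AR_l^2/\Gamma.$$
The total number of blocks is at most $(\Gamma/A)\sum_j\rho_j^{-2}\le1/(3\gamma)$.

**Step 2: Construct a hard distribution.** For a block with parameters $R,s$, draw rows $z_1,\dots,z_N$ from Lemma 4.1, independently of the other blocks. The block has two kinds of agent, who consume only its resources.

- *Data agent* $i\le N$ chooses $y_i\in[0,1]$, obtains utility $y_i$ and consumes $y_iz_i$.
- Each of $\lceil n\gamma\rceil$ *fillers* chooses a vector in $[0,1]^s$, consumes it, and obtains $1/(2s)$ per unit consumed.

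We have $N+R\le3203R\le n\gamma$. So each block uses at most $3n\gamma$ agents, and all blocks together use at most $n$. The remaining agents have $\mathcal X_i=\{0\}$.

The benchmark $x$ serves all data agents fully. It gives the fillers a total of $n\gamma-N\bar z_j-\rho_j\ge0$ units of each resource $j$ in their block. Thus $a(x)\le n\gamma\mathbf 1-\rho$.

**Step 3: Bound the loss in one block.** Under $\mathcal A$, let $w_j$ be the fillers' total consumption of resource $j$. Let $d=\sum_i(1-y_i)$ and $e_j=n\gamma-w_j-N\bar z_j$.

The data agents consume at least $N\bar z_j-d$ of resource $j$. Hence $e_j\ge-d-v_j^{\mathcal A}$, and so $|e_j|\le e_j+2d+2v^{\mathcal A}_j$. The loss against $x$ within the block is therefore

$$
d+\frac1{2s}\sum_j(e_j-\rho_j)\ \ge\ \frac1{2s}\sum_j\big(|e_j|-2v_j^{\mathcal A}-\rho_j\big), \tag{11}
$$

where the sums run over the block.

Condition on the other blocks. By JDP, the fillers' allocations are an $(\varepsilon,\delta)$-DP function of this block's rows. So is the estimator $\hat\mu$ obtained by clipping each $(n\gamma-w_j)/N$ to $[0,1]$. It satisfies $N|\hat\mu_j-\bar z_j|\le|e_j|$.

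Since $\delta\le n^{-2}\le N^{-2}$, Lemma 4.1 applies. The expectation of (11) is thus at least $N/24-3R/2\ge R$.

**Step 4: Sum over the blocks.** The total expected loss is at least

$$
\sum_l\Big\lfloor\frac{m_l}{s_l}\Big\rfloor R_l\ \ge\ \sum_l\frac{m_l\Gamma}{2AR_l}-2R_0\ \ge\ \frac\Gamma{4A}\sum_j\frac1{\rho_j}-2\max_j\rho_j .
$$

Some dataset in the support has at least this loss. ∎

### B.3 Proof of Corollary 4.3

Take $c_0=1/(4\sqrt A)$.

For the upper bound, use (3) with $w=\sqrt{\gamma m\Gamma}$ if $v<\sqrt{\gamma m\Gamma}$, and with $w=0$ otherwise. In both cases the gap is at most $(C+1)m\Gamma/\bar v$, and the violation is at most $v$ on every run.

For the lower bound, set every $\rho_j$ equal to
$$\rho=\max\{v,\sqrt{3\gamma m\Gamma/A}\}\in[\bar v/\sqrt A,\ \bar v].$$
The hypotheses of Theorem 4.2 then hold for any algorithm whose expected violation is at most $v$ on each resource. The conditions on $v$ and $\gamma$ give $\rho^2\le m\Gamma/(16A)$. Since the benchmark in that theorem is feasible, the gap is at least

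$$
\frac{m\Gamma}{4A\rho}-2\rho\ \ge\ \frac{m\Gamma}{8A\rho}\ \ge\ \frac{m\Gamma}{8A\bar v}.\qquad∎
$$
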